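# One-Pass EANA Beyond Linear Losses: A Nearly Tight Fourth-Root Noise Threshold for Hiding Membership

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Embedding-aware noise addition (EANA) keeps gradients sparse by adding Gaussian noise only to the coordinates that an example touches. Its privacy analysis covers linear losses. If an example touches $d$ coordinates, each shared with $C$ other examples, then at a fixed noise multiplier the final model hides that example once $C\gg d$. This paper shows how far the guarantee extends to other losses, for one shuffled pass with batch size one and fixed supports. We construct a non-convex example in which one coordinate of the final model reveals membership with advantage at least $1-2/C$, even when the target's gradient is arbitrarily small. At every fixed noise multiplier and for large $d$, the attack works for frequencies up to $e^{\Omega(d)}$. We also prove a nearly matching guarantee for arbitrary losses. For $C\ge d\ge2$ and noise multiplier $\lambda\ge1$, the attack succeeds when $d/\lambda^4$ exceeds a constant times $\ln C$, while every attack has advantage $O\big(\sqrt{(1+d\lambda^{-4}\ln(e\lambda))/\ln C}\big)$. In this range, the critical noise multiplier is $(d/\ln C)^{1/4}$ up to a logarithmic factor.

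**KEYWORDS:** privacy, embedding models, sparse noise, membership inference, strong data processing

## 1 INTRODUCTION

Large recommendation models keep most of their parameters in embedding tables, and a training example reads only a few of them. Differentially private stochastic gradient descent (DP-SGD) [1] loses this sparsity because it perturbs the whole table at every step. Berlowitz et al. [6] proposed EANA, which perturbs only the coordinates in use, and reported a 54-fold speedup.

EANA is not differentially private, but there is a natural argument that its final model is safe. If each of a user's $d$ coordinates is also updated by $C$ other examples, then their noise should cover the user's contribution. Theorem 3.1 of [6] confirms this for one pass with a linear loss. With clipping norm $L$, noise standard deviation $\sigma$ and $b=L/\sigma$, it bounds the Rényi divergence of order two by $O((b^2+d)/C)$.

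The models trained with EANA are not linear. We ask whether frequent updates still protect a user under other losses, with the help of a secret random training order. We find that the frequency may have to be exponential in $d$. The leak comes from the user's *noise*: it disturbs a pattern that the other examples maintain, and those examples can record the disturbance permanently.

Our **main contributions**, for one shuffled pass with batch size one and fixed supports, are as follows.

- **An attack at every noise level** (Theorem 3.1). We give a dataset of real-analytic losses, each involving at most two coordinates. For $b\le1$, its final model reveals an added example with $d$ coordinates whenever $db^4$ exceeds a constant times $\ln(dC)$. For $b>1$ the same holds with $1/b$ in place of $b$.
- **A guarantee for arbitrary losses** (Theorem 4.1). For $b\le1$ and $C\ge d$, the membership advantage tends to zero when $\ln C\gg 1+db^4\ln(e/b)$. No convexity or smoothness bound is needed.
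- **The threshold** (Remark 3). At a fixed noise multiplier $1/b\ge1$, the frequency required in the worst case is $e^{\Theta(d)}$. For frequencies between $d$ and a fixed power of $d$, the required noise multiplier is $d^{1/4}$ up to logarithmic factors.

**Related Work:** Later work obtains differential privacy for embedding models by changing the algorithm. Ghazi et al. [12] select the rows to update privately, and LazyDP [13] postpones the noise of DP-SGD. We know of no published analysis of EANA's final model beyond linear losses.

The final iterate of ordinary noisy SGD has been analyzed for convex losses [2, 10] and, under further assumptions, for non-convex losses [4, 8]. In those works the noise covariance does not depend on the data.

The closest negative result is due to Annamalai [3], who designs a loss that stores the evidence from intermediate iterates in the final model; see also [7]. We borrow the idea of storing evidence. That construction detects the target's gradient and uses large batches to write above the noise. Ours detects the target's noise, at an unknown time, using gradients that may all be much smaller than the noise. Its recording coordinate resembles Page's change detector [14].

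Our upper bound adapts the peeling argument of Evans and Schulman [9] and the erasure-channel comparison of Polyanskiy and Wu [15]. Its last step is a second-moment argument for a randomly placed example, in the spirit of [5, 11].

## 2 BACKGROUND

### 2.1 One-Pass EANA

Each example $x$ has a fixed set of coordinates $S_x$, its *support*, and a differentiable loss $\ell_x$ that depends only on those coordinates. Its clipped gradient is $g_x=\min\{1,L/\|\nabla\ell_x\|_2\}\,\nabla\ell_x$. The *frequency* of a coordinate is the number of examples whose supports contain it. Our $d$ and $C$ correspond to $d_0$ and $C_0$ in [6].

> **Algorithm 1: One-pass shuffled EANA**
> 1. Initialize $w=w_0$, independently of the data.
> 2. Order the examples uniformly at random.
> 3. For each $x$ in turn, set $w\leftarrow w-\eta g_x(w)+\eta\sigma\xi$. Here $\xi$ is a fresh standard Gaussian vector on $S_x$ and is zero elsewhere.
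> 4. Release only the final $w$.

For linear losses the order is irrelevant, and this is the algorithm analyzed in [6, Theorem 3.1]. By rescaling the model and the losses, we assume throughout that
$$\eta=1,\qquad \max\{L,\sigma\}=1.$$
This leaves $b=L/\sigma$ unchanged.

### 2.2 Membership Advantage

**Definition 2.1.** *For $D'=D\cup\{x_*\}$, the membership advantage $\mathrm{Adv}(D,D')$ is the total variation distance between the final models trained on $D$ and on $D'$.*

Equivalently, it is the largest difference between the true and false positive rates of a membership test. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the following consequence of data processing, valid for every event $E$:
$$\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2. \tag{1}$$

### 2.3 Concentration

We need Bernstein's inequality [16, Theorem 2.8.1] in the following form. If $X_1,\dots,X_m$ are independent and $\mathbf Ee^{|X_i|}\le e^7$, then for an absolute constant $c_0>0$,
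$$\Pr\Big(\Big|\sum_i(X_i-\mathbf EX_i)\Big|>t\Big)\le2e^{-c_0\min\{t^2/m,\ t\}}. \tag{2}$$

## 3 RECORDING ONE EXAMPLE'S NOISE

The model has two banks of *probes*, $u_1,\dots,u_d$ and $v_1,\dots,v_d$, and one *recorder* $z$. Ordinary examples pull each probe toward a multiple of $2\pi$. They also move $z$ according to the cosine of that probe, with opposite signs for the two banks, so their effects on $z$ cancel on average.

The target touches only the first bank. Its noise briefly spreads those probes out and upsets the balance. This carries $z$ over a barrier in a periodic potential, which then prevents its return.

For small $b$, the pull biases each cosine by order $b$, and the recorder reads that cosine with strength $b$. The imbalance is therefore of order $db^2$, against fluctuations of order $\sqrt d$. This is the source of the quantity $db^4$.

For integers $d,C\ge2$, set
$$\rho=\min\{b,1/b\}^2=L^2\sigma^2,\qquad h=\frac{\rho d}{80},\qquad \gamma=\frac h{10},\qquad \nu=\frac{3\gamma}{d}.$$
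The dataset $D$ consists of the $n=3dC$ examples in Table 1. The factor $\Lambda=e^{10n}$ serves only to ensure that the first two types of gradient are clipped.

**Table 1: The dataset $D$, with $1\le j\le d$.**

| Type | Copies | Support | Loss |
|---|---|---|---|
| $A_j$ | $C$ | $u_j,z$ | $-\Lambda e^{-z}\cos u_j$ |
| $B_j$ | $C$ | $v_j,z$ | $-\Lambda e^{z}\cos v_j$ |
| $H$ | $dC$ | $z$ | $-(\nu h/\pi)\cos(\pi z/h)$ |

The target has the linear loss $\langle w,x_*\rangle$, where $x_*$ is any vector of norm at most $L$ with support $\{u_1,\dots,u_d\}$. The initial coordinates are independent $\mathcal N(0,s_0^2)$, for any $0<s_0\le1$.

Both $D$ and $D'=D\cup\{x_*\}$ meet the data assumptions of [6]: all supports have size at most $d$, and all frequencies are at least $C$. Every gradient entry on a support is nonzero almost surely. It therefore makes no difference here whether EANA perturbs the support or the nonzero gradient entries.

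### 3.1 Theoretical Analysis

**Theorem 3.1.** *There are absolute constants $c,K_1>0$ such that, if $\rho^2d\ge K_1\ln(dC)$, the final recorder value satisfies*
$$\Pr_D(z>h)\le e^{-c\rho^2d},\qquad \Pr_{D'}(z>h)\ge1-\frac1C-e^{-c\rho^2d},$$
*and $e^{-c\rho^2d}\le 1/(2C)$. In particular, $\mathrm{Adv}(D,D')\ge1-2/C$.*

We first study a single probe. Let $\phi(u)=u-L\sin u$, and consider the chain
$$X_0\sim\mathcal N(0,s_0^2),\qquad X_{i+1}=\phi(X_i)+\sigma\xi_i .$$
Fix $r\ge0$ and $a\in\mathbb R$. Let $(X_i^*)_{i\ge r}$ follow the same transition rule from $X_r^*=X_r-a+\sigma\xi_*$, where $\xi_*$ is a fresh standard Gaussian. Write $m_i=\mathbf E\cos X_i$ and $m_i^*=\mathbf E\cos X_i^*$.

**Lemma 3.2.** *We have $m_i\ge m_i^*$ for all $i\ge r$, and $m_r-m_r^*\ge L\sigma^2/12$.*

*Proof.* Call a $2\pi$-periodic function *bell-shaped* if it is even and nonincreasing on $[0,\pi]$. We consider only bounded functions and probability densities, and use three facts.

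- Circular convolution preserves bell shape. Up to an additive constant, a bell-shaped function is a nonnegative mixture of indicators of centered arcs. The overlap of two arcs is nonincreasing in the distance between their centers.
- The density of $\mathcal N(0,s^2)$ modulo $2\pi$ is bell-shaped. By Jacobi's triple product it is proportional to $\prod_{k\ge1}(1+2q^{2k-1}\cos u+q^{4k-2})$, with $q=e^{-s^2/2}$.
- Since $L\le1$, the map $\phi$ is an odd increasing bijection of $[-\pi,\pi]$, and $\phi'$ increases on $[0,\pi]$. Hence composition with $\phi$ preserves bell-shaped functions, and pushing forward by $\phi$ preserves bell-shaped densities.

Thus $X_r$ has a bell-shaped density modulo $2\pi$, and the operator $Pf(u)=\mathbf Ef(\phi(u)+\sigma\xi)$ preserves bell shape. For bounded bell-shaped $f$, the function $y\mapsto\mathbf Ef(X_r+y)$ is bell-shaped and so is largest at zero. Therefore
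$$\mathbf Ef(X_r+Y)\le\mathbf Ef(X_r)\quad\text{for every }Y\text{ independent of }X_r. \tag{3}$$
Taking $f=P^{i-r}\cos$ and $Y=-a+\sigma\xi_*$ proves the first assertion.

Next take $f=P\cos$ and $Y$ uniform on $[-\pi,\pi]$. With $J_1$ denoting the Bessel function, (3) gives
$$m_{r+1}\ge\frac{e^{-\sigma^2/2}}{2\pi}\int_{-\pi}^{\pi}\cos(u-L\sin u)\,du
=e^{-\sigma^2/2}J_1(L)\ge e^{-1/2}\Big(\frac L2-\frac{L^3}{16}\Big)\ge\frac L4 .$$
Also $m_0=e^{-s_0^2/2}\ge L/4$, so $m_r\ge L/4$ for every $r$. By the symmetry of $X_r$, we have $m_r^*=e^{-\sigma^2/2}\cos(a)\,m_r$. The second assertion now follows from $1-e^{-\sigma^2/2}\ge\sigma^2/3$, which holds for $\sigma\le1$. □

*Proof of Theorem 3.1.* The gradients of $A_j$ and $B_j$ have norms $\Lambda e^{-z}$ and $\Lambda e^z$, so they are clipped to norm $L$ while $|z|\le10n$. The gradient of $H$ is never clipped, since $\nu\le L$. While $|z|\le 10n$, the updates are therefore
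$$\begin{aligned}
A_j:&\quad (u_j,z)\leftarrow\big(\phi(u_j)+\sigma\xi',\ \ z-L\cos u_j+\sigma\xi\big),\\
B_j:&\quad (v_j,z)\leftarrow\big(\phi(v_j)+\sigma\xi',\ \ z+L\cos v_j+\sigma\xi\big),\\
H:&\quad z\leftarrow z-\nu\sin(\pi z/h)+\sigma\xi .
\end{aligned}\tag{4}$$
We analyze the process that always uses (4), and check below that it agrees with EANA on our good event.

Generate the order by giving each example an independent uniform time in $[0,C]$. Under $D'$, the target's time $\tau$ is at most $C-1$ with probability $1-1/C$. Condition on any such $\tau$.

**Mean input.** Call $-\nu\sin(\pi z/h)$ the *force* of an $H$-step. For any step in (4), call its increment of $z$, excluding the force, its *input*. The input has absolute value at most $1+|\xi|$.

For a time interval $J$, let $I(J)$ be the total input, $W(J)$ the sum of the bounds $1+|\xi|$, and $H(J)$ the number of $H$-steps. Put $\mu(J)=\mathbf EI(J)$.

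Under $D$, symmetry between the banks gives $\mu(J)=0$. To compute the mean under $D'$, we may couple the times of the $A_j$ and $B_j$ copies to be equal. Condition on these times. A pair of steps before $\tau$ has mean input zero. By Lemma 3.2, a pair after $\tau$ has nonnegative mean input, and the first such pair has mean input at least $L\cdot L\sigma^2/12=\rho/12$.

The interval $(\tau,\tau+1]$ contains a copy of $A_j$ with probability at least $1-1/e$. Hence, under $D'$,
$$\mu(J)\ge0\ \text{ for all }J,\qquad \mu((\tau,\tau+1])\ge\rho d/20=4h. \tag{5}$$

**The good event.** Divide $D$ into $3d$ groups of size $C$: the copies of each $A_j$, the copies of each $B_j$, and $d$ groups of $H$-examples. In (4) the probes do not depend on $z$ or on one another, so the inputs of different groups are independent. Since $\mathbf Ee^{1+|\xi|}\le8$, each group's contribution $W_{\rm group}(J)$ satisfies
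$$\mathbf Ee^{W_{\rm group}(J)}\le(1+7|J|/C)^C\le e^{7|J|}. \tag{6}$$

Partition $[0,C]$ into cells of length $\Delta=1/\lceil126d/\gamma\rceil\le1/8$. A *grid interval* is a union of consecutive cells. Let $\mathcal G$ be the event that all of the following hold:

1. $|I(J)-\mu(J)|\le\gamma/3$ for all grid intervals of length at most $1$ and, under $D'$, for $J=(\tau,\tau+1]$.
2. $W(J)\le\gamma/3$ for every cell $J$.
3. $\big|H(J)-d|J|\big|\le d/4$ for all grid intervals of length at most $5/4$.
4. $|z(0)|\le h/4$ and $W([0,C])\le8n$.

Each individual requirement fails with probability at most $2e^{-c_1\rho^2d}$, for an absolute $c_1>0$. For item 1 this follows from (2) and (6). For item 2, (6) gives the bound $e^{21d\Delta-\gamma/3}\le e^{-\gamma/6}$. Item 3 is a binomial tail bound. The two failure probabilities in item 4 are at most $2e^{-h^2/32}$ and, by (6), $e^{-n}$.

There are $O(C/\Delta^2)=O(C/\rho^2)=O(Cd)$ requirements. Taking $c=c_1/2$ and $K_1$ large enough, we get
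$$\Pr(\mathcal G^c)\le e^{-c\rho^2d}\le 1/(2C).$$

Assume $\mathcal G$ from now on. Then $|z|\le h/4+8n+n\nu\le10n$ at all times, so the process agrees with EANA.

Every interval of length at most $1$ consists of a possibly empty grid interval and parts of at most two cells. Thus
$$I(J)\ge-\gamma\ \text{ if }|J|\le1,\qquad d/2\le H(J)\le3d/2\ \text{ if }|J|=1. \tag{7}$$
Under $D$, we also have $I(J)\le\gamma$ whenever $|J|\le1$.

**The barrier.** We claim that, for every integer $k$,
$$z(t_0)\ge2kh-\tfrac h4\quad\Longrightarrow\quad z(t)\ge2kh-\tfrac{3h}4\ \text{ for all }t\ge t_0. \tag{8}$$
By periodicity of the force, it suffices to treat $k=0$. Suppose that $t>t_0$ is the first time with $z(t)<-3h/4$. Let $s\in(t_0,t]$ be the time of the last step that starts from $z\ge-h/4$.

Every step in $(s,t]$ starts in $[-3h/4,-h/4)$, where the force is at least $\nu/\sqrt2$. With $q=\lfloor t-s\rfloor$, (7) yields
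$$z(t)\ge-\frac h4-\nu-(q+1)\gamma+q\,\frac{d\nu}{2\sqrt2}\ \ge\ -\frac h4-\nu-\gamma\ >\ -\frac{3h}4 .$$
Here we used $d\nu=3\gamma$ and $\nu+\gamma\le4\gamma<h/2$. This contradiction proves (8).

**The test.** Under $D$, the same argument applies to $-z$. Hence $z\le3h/4$ throughout training.

Under $D'$, (8) gives $z(\tau)\ge-3h/4$. By (5), item 1 and (7),
$$z(\tau+1)\ge-\frac{3h}4+4h-\frac\gamma3-\frac{3d\nu}2>2h .$$
Applying (8) with $k=1$ shows that the final value is at least $5h/4$. □

**Remark 1:** The example also rules out extending the Rényi bound of [6] to general losses. For $C\ge6$ the true positive rate is at least $3/4$. By (1), every Rényi divergence of order at least one, of the model on $D'$ from the model on $D$, is at least $\frac34c\rho^2d-\ln2$. Likewise, an $(\varepsilon,\delta)$ guarantee for this pair with $\delta\le1/2$ requires $\varepsilon\ge c\rho^2d-\ln4$. For fixed $b$ and $C=d^2$, the divergence of order two is $\Omega(d)$ here, against $O(1/d)$ for linear losses.

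**Remark 2:** The bounds are uniform as $\|x_*\|_2\to0$. In contrast, DP-SGD with the same noise distinguishes $x_*$ from a zero-gradient example with advantage at most $\|x_*\|_2/(2\sigma)$. The attack also does not rely on the datasets having different sizes. By symmetry, a target supported on the second bank sends $z$ below $-h$ with the same probability bound.

## 4 A NEARLY MATCHING GUARANTEE

The attack reads its probes separately. A general loss could read many coordinates at once, adapt to earlier readings, and relay information through other parameters. We now show that none of this improves on the fourth power by more than a logarithm.

The idea is to split each noise vector into two halves. One half is revealed together with the gradient, and the other forms a hidden random walk. Each training step then tells an observer no more than a rare exact reading of that walk. To notice the target's noise, the observer needs nearby readings on both sides of it.

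### 4.1 Theoretical Analysis

Define
$$p=\min\{1,12b^2\},\qquad \kappa(N)=d\left[\Big(p^2+\frac{2p}N\Big)\ln\frac ep+\frac1{N^2}\right].$$

**Theorem 4.1.** *Run Algorithm 1 with $b\le1$, arbitrary losses and any initialization. Let $D'=D\cup\{x_*\}$. Suppose the support $S_*$ of $x_*$ has at most $d$ coordinates, each with frequency at least $C$ in $D$. Then*
$$\mathrm{Adv}(D,D')\le\frac b2+\frac{1+\ln d}C+\sqrt{\frac{\kappa(C)}2}. \tag{9}$$
*If also $C\ge\max\{d,2\}$, then for an absolute constant $K_2$,*
$$\mathrm{Adv}(D,D')\le K_2\sqrt{\frac{1+db^4\ln(e/b)}{\ln C}}. \tag{10}$$

We start with a standard strong data-processing estimate (see [15]), proved here for completeness.

**Lemma 4.2.** *A channel $y\mapsto\mathcal N(a(y),\frac{\sigma^2}2\mathbb I)$ with $\|a(y)\|_2\le L$ for all $y$ contracts KL divergence by a factor $p$.*

*Proof.* Let $\alpha,\beta$ be input laws with $f=d\alpha/d\beta$. Let $k_y$ be the output density at $y$, and put $\bar k=\int k_y\,d\beta$. The two output densities differ by $\int(f-1)(k_y-\bar k)\,d\beta$. By Cauchy–Schwarz, their $\chi^2$ divergence is at most
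$$\chi^2(\alpha\|\beta)\int\chi^2(k_y\|\bar k)\,d\beta(y).$$
By convexity, the integral is at most $\sup_{y,y'}\chi^2(k_y\|k_{y'})\le e^{8b^2}-1$. Together with ordinary data processing, this shows that the channel contracts $\chi^2$ by $\min\{1,e^{8b^2}-1\}\le p$. The same factor applies to KL divergence, because
$$\mathrm{KL}(\alpha\|\beta)=\int_0^1\chi^2\big(\alpha\,\|\,(1-t)\alpha+t\beta\big)\,\frac{dt}t. \qquad\square$$

Let $Q$ and $Q'$ be the laws of the final model on $D$ and $D'$. Let $Q^\circ$ be its law on $D'$ when the target's gradient is omitted but its noise is kept. The runs defining $Q'$ and $Q^\circ$ differ in one Gaussian transition, whose mean moves by at most $L$. Hence
$$\mathrm{TV}(Q',Q^\circ)\le b/2,\qquad Q'(E)\le\sqrt{e^{b^2}Q^\circ(E)}\ \text{ for every event }E. \tag{11}$$
The second bound follows from $\chi^2(Q'\|Q^\circ)\le e^{b^2}-1$ and Cauchy–Schwarz.

**Lemma 4.3.** *Suppose $|S_*|\le d$ and every coordinate of $S_*$ has frequency at least $N>0$ in $D$. Then there is a law $\widetilde Q$ with*
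$$\mathrm{TV}(Q^\circ,\widetilde Q)\le\frac{1+\ln d}N,\qquad \mathrm{KL}(\widetilde Q\|Q)\le\kappa(N).$$

*Proof.* Call an order of $D'$ *good* if every coordinate of $S_*$ is touched before $x_*$ arrives. Using independent uniform times in $[0,1]$, the probability of a bad order is at most
$$\int_0^1\min\{1,de^{-Nt}\}\,dt\le(1+\ln d)/N.$$
Define $\widetilde Q$ by following the $Q^\circ$ run on good orders and skipping $x_*$ on bad orders. This gives the first bound. For the second, fix $w_0$ and a good order, and number the examples of $D$ as $1,\dots,n$ in that order.

**Splitting the noise.** Write the noise of step $t$ as $\zeta_t+\zeta'_t$, where the two terms are independent and have covariance $\frac{\sigma^2}2\mathbb I$ on $S_t$. Define the *message* $M_t=-g_t(w)+\zeta_t$.

Let the *hidden walk* $Y$ be the running sum of the $\zeta_t'$. In the $Q^\circ$ run, it also includes the target's noise once that has been added. At all times, the model equals $w_0$ plus the messages so far plus $Y$.

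Let $U_t$ be the restriction of $Y$ to $S_t$ just before step $t$. Since $g_t$ reads only $S_t$,
$$M_t=a_t(U_t,M_1,\dots,M_{t-1})+\zeta_t,\qquad \|a_t\|_2\le L, \tag{12}$$
with the same function $a_t$ in both runs. The whole hidden walk is independent of all the $\zeta_t$.

**Replacing messages by erasures.** Using independent coins, let $V_t=U_t$ with probability $p$, and let $V_t$ be an erasure symbol otherwise. Let $\Phi_t$ be the KL divergence, of the $Q^\circ$ run from the $Q$ run, for the tuple
$$(M_1,\dots,M_t,\ V_{t+1},\dots,V_n,\ Y_{\rm end}).$$
Put $O=(M_1,\dots,M_{t-1},V_{t+1},\dots,V_n,Y_{\rm end})$. With all divergences taken between the two runs, the chain rule gives
$$\Phi_t=\mathrm{KL}(O)+\mathrm{KL}(M_t\mid O),\qquad
\Phi_{t-1}=\mathrm{KL}(O)+p\,\mathrm{KL}(U_t\mid O).$$

The noise $\zeta_t$ is independent of $(O,U_t)$. Given $O$, (12) is therefore a channel from $U_t$ to $M_t$ of the kind in Lemma 4.2, common to both runs. It follows that $\Phi_t\le\Phi_{t-1}$. The final model is a function of the tuple for $t=n$, so its divergence is at most $\Phi_0$.

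**Computing the erased divergence.** Given the coins, the coordinates of $Y$ are independent, and only those in $S_*$ differ between the runs. Fix $j\in S_*$. Let $N_j\ge N$ be its frequency, and let $r_j\ge1$ be the number of its touches before $x_*$.

For $0\le i<N_j$, let $y_i$ be coordinate $j$ of $Y$ just before its $(i+1)$-st touch by $D$. Let $y_{N_j}$ be its final value. Then $y_0=0$, and the increments are independent centered Gaussians of variance $\sigma^2/2$. The only exception is increment $r_j$ in the $Q^\circ$ run, which has variance $3\sigma^2/2$.

The values at indices $0$ and $N_j$ are known, and each other index is revealed independently with probability $p$. The known indices cut the increments into gaps. If the gap containing increment $r_j$ has length $G_j$, then coordinate $j$ contributes
$$\mathrm{KL}\big(\mathcal N(0,G_j+2)\,\|\,\mathcal N(0,G_j)\big)
=\frac12\Big(\frac2{G_j}-\ln\Big(1+\frac2{G_j}\Big)\Big)\le\frac1{G_j^2}.$$

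Now average over all orders. The rank $r_j$ is uniform on $\{0,\dots,N_j\}$ and is independent of the pattern of revealed indices. A gap of length $s$ contains $s$ possible values of $r_j$.

The expected number of gaps of length $s<N_j$ is at most $(N_jp^2+2p)(1-p)^{s-1}$, and there is at most one gap of length $N_j$. Since $\sum_{s\ge1}(1-p)^{s-1}/s\le\ln(e/p)$,
$$\mathbf E\big[\mathbf 1_{r_j\ge1}G_j^{-2}\big]\le\frac1{N_j+1}\Big[(N_jp^2+2p)\ln\frac ep+\frac1{N_j}\Big]\le\frac{\kappa(N)}d .$$
Bad orders contribute zero divergence. Summing over $j$, and using convexity of KL divergence to average over the order and $w_0$, completes the proof. □

*Proof of Theorem 4.1.* Bound (9) follows from (11), Lemma 4.3 with $N=C$, and Pinsker's inequality.

For (10), set
$$k=\lceil C^{1/3}\rceil,\qquad N=\frac C{2k}\ge\frac{C^{2/3}}4,\qquad T=\sqrt k.$$
Generate the order by assigning each example independently and uniformly to one of $k$ consecutive blocks, and then shuffling each block. By a Chernoff bound, except with probability $dke^{-N/4}$, every coordinate of $S_*$ has frequency at least $N$ in every block of $D$. Fix such an assignment of $D$.

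Under $D$, the models at the block boundaries form a Markov chain with kernels $Q_1,\dots,Q_k$. Under $D'$, a uniformly random kernel $Q_i$ is replaced by the kernel $Q_i'$ of that block with $x_*$ added.

From any starting state, both kernels have positive densities on the coordinates touched by the block, because each such coordinate ends with a fresh Gaussian increment. Both leave the other coordinates unchanged. Let $R_i=dQ_i'/dQ_i$. The likelihood ratio of the whole chain is then $\frac1k\sum_iR_i$.

Each block is itself a run of Algorithm 1, so (11) and Lemma 4.3 apply from every starting state. The event $E=\{R_i>T\}$ has $Q_i(E)\le1/T$ by Markov's inequality. By (1), it has probability at most $(\kappa(N)+1)/\ln T$ under the corresponding law $\widetilde Q$. Therefore
$$\mathbf E_D\big[R_i\mathbf 1_{R_i>T}\mid\text{past}\big]=Q_i'(E)\le
\delta:=\sqrt{e\Big(\frac{1+\ln d}N+\frac{\kappa(N)+1}{\ln T}\Big)} .$$

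Split $R_i$ into $R_i\mathbf 1_{R_i\le T}$ and $R_i\mathbf 1_{R_i>T}$, and center each part given the past. The first parts are martingale differences with second moments at most $T$. The second parts have $L^1$ norms at most $2\delta$. Hence
$$\frac12\,\mathbf E_D\Big|\frac1k\sum_i(R_i-1)\Big|\le\frac12\sqrt{\frac Tk}+\delta .$$
Restoring the excluded assignments gives
$$\mathrm{Adv}(D,D')\le\delta+\tfrac12k^{-1/4}+dke^{-N/4}. \tag{13}$$

It remains to simplify (13) using $d\le C$. First, $d/N^2\le16$. If $p\ge1/N$, the term $2dp\ln(e/p)/N$ is at most $2dp^2\ln(e/p)$. Otherwise, the inequality $p\ln(e/p)\le2\sqrt p$ bounds it by $4d/N^{3/2}\le32$. Since $b^2\le p\le12b^2$,
$$\kappa(N)\le3dp^2\ln(e/p)+48=O\big(1+db^4\ln(e/b)\big).$$
Finally, $\ln T\ge\frac16\ln C$, and each of $(1+\ln d)/N$, $k^{-1/4}$ and $dke^{-N/4}$ is $O(1/\ln C)$. Substituting in (13) proves (10). □

**Remark 3:** The two theorems locate the threshold. Let $C\ge d\ge2$ and $\sigma\ge L$, let $C\to\infty$, and put $\theta=(d/\ln C)^{1/4}$.

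- If $\sigma/L\le(2K_1)^{-1/4}\theta$, the worst-case advantage tends to one.
- If $(\sigma/L)\big/\big(\theta\ln^{1/4}(e+\theta)\big)\to\infty$, the worst-case advantage tends to zero.

At a fixed $b\le1$, the same bounds show that the frequency needed to guarantee advantage at most $1/2$ is $e^{\Theta(d)}$ as $d\to\infty$. The exponent lies between constant multiples of $db^4$ and $db^4\ln(e/b)$.

## 5 CONCLUSION

For linear losses at a fixed noise multiplier, frequencies much larger than $d$ make EANA's final model hide an example. For general losses, exponential frequencies can be necessary. For one shuffled pass with $C\ge d$ and $\sigma\ge L$, the worst-case risk is governed by $d(L/\sigma)^4/\ln C$, up to a factor $\ln(e\sigma/L)$ that we have not removed.

The attack uses a designed non-convex loss with active clipping, so it does not show that the models evaluated in [6] leak in this way. The guarantee bounds membership advantage rather than Rényi divergence, and any dense parameters read by the target count toward $d$. Minibatches, repeated passes and the threshold for convex losses are not covered.

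## REFERENCES

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. 2016. Deep Learning with Differential Privacy. In *CCS*.

[2] J. M. Altschuler and K. Talwar. 2022. Privacy of Noisy Stochastic Gradient Descent: More Iterations without More Privacy Loss. arXiv:2205.13710.

[3] M. S. M. S. Annamalai. 2024. It's Our Loss: No Privacy Amplification for Hidden State DP-SGD With Non-Convex Loss. In *AISec*. arXiv:2407.06496.

[4] S. Asoodeh and M. Diaz. 2023. Privacy Loss of Noisy Stochastic Gradient Descent Might Converge Even for Non-Convex Losses. arXiv:2305.09903.

[5] B. Balle, P. Kairouz, H. B. McMahan, O. Thakkar, and A. Thakurta. 2020. Privacy Amplification via Random Check-Ins. In *NeurIPS*.

[6] D. Berlowitz, M. Chen, S. Chien, L. Ning, S. Song, and Y. Xue. 2022. EANA: Reducing Privacy Risk on Large-scale Recommendation Models. In *RecSys*.

[7] T. Cebere, A. Bellet, and N. Papernot. 2024. Tighter Privacy Auditing of DP-SGD in the Hidden State Threat Model. arXiv:2405.14457.

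[8] E. Chien and P. Li. 2024. Convergent Privacy Loss of Noisy-SGD without Convexity and Smoothness. arXiv:2410.01068.

[9] W. S. Evans and L. J. Schulman. 1999. Signal Propagation and Noisy Circuits. *IEEE Transactions on Information Theory* 45, 7.

[10] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. 2018. Privacy Amplification by Iteration. In *FOCS*.

[11] V. Feldman and M. Shenfeld. 2025. Privacy Amplification by Random Allocation. Preprint.

[12] B. Ghazi, Y. Huang, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha, and C. Zhang. 2023. Sparsity-Preserving Differentially Private Training of Large Embedding Models. In *NeurIPS*. arXiv:2311.08357.

[13] J. Lim, Y. Kwon, R. Hwang, K. Maeng, G. E. Suh, and M. Rhu. 2024. LazyDP: Co-Designing Algorithm-Software for Scalable Training of Differentially Private Recommendation Models. In *ASPLOS*.

[14] E. S. Page. 1954. Continuous Inspection Schemes. *Biometrika* 41.

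[15] Y. Polyanskiy and Y. Wu. 2015. Strong Data-Processing Inequalities for Channels and Bayesian Networks. arXiv:1508.06025.

[16] R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.
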